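\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{TT}{Theorem}
\newtheorem{CC}{Corollary}

\begin{document}

\title{\Large\bf Stable Decoding Near the Singleton Bound:\\
An Interleaver Construction Over the Complex Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many arbitrary errors a linear code over the complex field can correct in polynomial time when every symbol also carries noise. For every fixed $\varepsilon>0$, all large $N$ and all $K\le(1-\varepsilon)N$, we construct a rate $K/N$ code that corrects any $t$ errors and $s$ erasures with $2t+s\le N-K-\varepsilon N$. This is within $\varepsilon N$ of the Singleton bound. The decoder solves one linear system and then iterates a least squares fit, at polynomial cost in real arithmetic with stored code matrices. The decoded noise mean power is at most a geometrically decreasing term plus a constant multiple of the channel noise mean power. The constant is very large, $\exp(O(\varepsilon^{-36}))$, but independent of $N$. The code consists of two banks of short Reed--Solomon codes, coupled through an expanding interleaver, and a small fraction of random checks. As a consequence, $2t+\varepsilon N$ linear measurements suffice to recover all $t$-sparse vectors of length $N$ stably and in polynomial time.
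\end{abstract}

\section{Introduction}

Turbo codes [1] owe their performance to an interleaver between simple component codes and to an iterative decoder. Xia [2] proposed to study these devices over the complex field, where decoding is done by least squares and is judged by the mean power of the decoded noise. The question behind [2] is: what can an interleaver gain over the complex field? Against white noise alone, with a linear unbiased decoder, it gains nothing, as we recall in Section 2. The answer changes when, in addition to the noise, some symbols suffer errors of arbitrary size.

A code of length $N$ and dimension $K$ can correct $t$ such errors only if $2t\le N-K$. One would like to approach this bound for all error patterns, with a fast decoder, and with a noise amplification that does not grow with $N$. When $K$ and $t$ are proportional to $N$, each of the known methods gives up one of these requirements.

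\begin{itemize}
\item Reed--Solomon codes over the complex field [4, 5] meet the bound and are decoded quickly by Prony's method, but they amplify the noise exponentially in $N$; see [6]. Random codes are well conditioned close to the bound [7, 8], but no fast decoder is known there.
\item Decoding by $\ell_1$ minimization is fast and stable for a constant fraction of errors [9, 10], and it has been applied to expander and product codes [11, 12]. However, for no real code with $2\le K<N-2$ does it correct all patterns of more than $(N-K+1)/3$ errors [13, 14].
\item Spatial coupling reaches the information theoretic limit in a different setting, where the sparse vector has known statistics and is independent of the matrix [15, 16].
\end{itemize}

Expander constructions such as [17] approach the bound by making each symbol a long vector. In our problem each symbol is a single number.

The aim of this paper is to meet all the requirements together. For fixed $\varepsilon>0$ and large $N$, we obtain a code and a polynomial time decoder that correct every pattern of $t$ errors and $s$ erasures with $2t+s\le N-K-\varepsilon N$, and that amplify the noise by a factor depending only on $\varepsilon$. To our knowledge, no earlier construction does this. Our bound on the factor is far too large for practical use, so the result is an asymptotic one.

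The idea can be explained as follows. A Reed--Solomon code works because a polynomial with too many zeros vanishes. It is unstable because a polynomial can be almost zero on a long arc and still be large on the rest of the circle. We replace one long polynomial by many short ones, and feed the Taylor coefficients of each to three others through an interleaver. The coupled polynomials become a single meromorphic function on a Riemann surface. Such functions can be multiplied and their zeros can be counted, so algebraic decoding still applies. If the interleaver expands, any large part of the surface has a long boundary. A function of limited degree then cannot be almost zero on one large part and large on another, and the zero count survives noise.

Several ingredients are classical. Codes from curves are due to Goppa [18], and our first decoding step is the error locator method of [19, 20]. Surfaces modeled on cubic graphs appear in Buser [21], and sewing by a convergent series appears in [24]. That a spectral gap restricts meromorphic functions goes back to Yang and Yau [22]; see also [23]. Our iteration is a subgradient method with Goffin's step sizes [25]. What is new here is the noise tolerant zero count (Theorem 1) and the decoding result that it yields (Theorem 3).

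The plan of the paper is as follows. Section 2 sets up the problem. In Section 3, we construct the function spaces and explain the role of the interleaver. In Section 4, we define the code and bound the decoded noise mean power. Section 5 gives two examples.

\section{Linear Codes Over the Complex Field with Errors and Noise}

For a vector $x$ of any length, $|x|$ is its Euclidean norm, $\|x\|^2$ is the mean of $|x_i|^2$, i.e., its {\em mean power}, and $\|x\|_1$ is the mean of $|x_i|$. A rate $K/N$ code is
\begin{equation}\label{code}
Y=GX,\qquad G^{\dagger}G=\frac NK I_K ,
\end{equation}
where $G$ is $N\times K$. The normalization gives $\|GX\|=\|X\|$.

Consider first white noise of power $\sigma_\eta^2$. Let $G$ be any matrix with ${\rm tr}(G^\dagger G)=N$, as in [2], and let $W$ be a linear decoder with $WG=I_K$. By the Cauchy--Schwarz inequality, $K^2\le N\,{\rm tr}(WW^\dagger)$. Hence the decoded noise mean power is at least $(K/N)\sigma_\eta^2$, and least squares decoding of (\ref{code}) attains this value. This fact is well known [3]. The iterative decoder of [2], taken over a whole interleaver frame, is such a $W$. Therefore the limit $\sigma_\eta^2/3$, derived there under an independence assumption, is not attainable at rates above $1/3$. We do not use that assumption.

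From now on, the received signal is
\begin{equation}\label{channel}
\tilde Y=GX+e+\eta ,
\end{equation}
where $e$ has at most $t$ nonzero entries. In addition, $s$ known positions are erased, and $\tilde Y$ is set to zero there. The vectors $X$, $e$ and $\eta$ are otherwise arbitrary and may depend on the code. A decoder has {\em noise gain} $B$ if its output always satisfies
\[
\|\hat X-X\|^2\le B\|\eta\|^2 .
\]

Some nonzero codeword vanishes at $K-1$ positions. If $2t+s>N-K$, its support can be covered by the erasures and two error patterns, so it can be confused with zero even when $\eta=0$. Thus a finite noise gain requires the Singleton bound
\begin{equation}\label{singleton}
2t+s\le N-K .
\end{equation}

The Reed--Solomon code evaluates polynomials of degree less than $K$ at the $N$th roots of unity, and it meets (\ref{singleton}). Its codeword $((1+z)/2)^{K-1}$ equals $1$ at $z=1$. Outside the $t$ positions nearest to $1$, it has modulus at most $\cos^{K-1}(\pi t/2N)$. So $t$ errors and a very small noise turn it into the zero word, and every decoder for this code has
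\begin{equation}\label{rs}
B\ge \frac1N\left(\cos\frac{\pi t}{2N}\right)^{-2(K-1)} .
\end{equation}
It is this exponential growth that we want to remove.

\section{Reed--Solomon Codes Coupled by an Interleaver}

Throughout, $C$ denotes an absolute constant that may change from line to line. Fix $0<\varepsilon<1$ and let $q=\max(q_0,\lceil 24/\varepsilon\rceil)$, where the integer $q_0\ge20$ is a sufficiently large absolute constant. Put
\begin{equation}\label{par}
n=q^6,\quad r=100^{-q},\quad \kappa=q^{-2},\quad \tau=n^6,\quad A=e^{\tau},\quad b=\frac{\kappa}{2A}.
\end{equation}
None of these numbers depends on $N$. For $N\ge2q$, let $L=\lceil N/(2q)\rceil$ and $M=2L$. Then
\begin{equation}\label{sizes}
N\le qM\le 2N,\qquad 12M\le\varepsilon N .
\end{equation}

\noindent{\bf The interleaver.}
There are $M$ blocks, in two banks of $L$ blocks each. Block $v$ has three ports $(v,i)$, $i=1,2,3$. An interleaver of length $3L$ pairs the ports of the first bank with those of the second, and $\pi(v,i)$ denotes the partner of $(v,i)$. The pairs are the edges of a $3$-regular bipartite multigraph on the blocks. We call the interleaver {\em expanding} if, for all real numbers $\mu_v$ with mean $\bar\mu$,
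\begin{equation}\label{gap}
\sum_{{\rm edges}\ uv}(\mu_u-\mu_v)^2\ge\frac16\sum_v(\mu_v-\bar\mu)^2 .
\end{equation}
By [26], for every $L$ there is such a multigraph whose second largest adjacency eigenvalue is at most $2\sqrt2$. Since $3-2\sqrt2>1/6$, expanding interleavers exist for every $L$. We fix one. Its graph is connected.

\medskip
\noindent{\bf The coupling.}
Block $v$ holds a real polynomial $p_v$ of degree at most $q$. We identify $p_v$ with its coefficient vector in the Chebyshev basis $1,\sqrt2T_1,\dots,\sqrt2T_q$, and write
\[
P_1=\frac1M\sum_v|p_v|,\qquad P_2=\Big(\frac1M\sum_v|p_v|^2\Big)^{1/2}.
\]
Place port $i$ at the point $a_i=4i$, and set
\begin{equation}\label{F}
F_v(z)=p_v(z)+\sum_{i=1}^3\sum_{m\ge1}g_{v,i,m}\Big(\frac r{z-a_i}\Big)^m .
\end{equation}
Deleting the $i$th series from (\ref{F}) leaves a function that is holomorphic near $a_i$. Let $\sum_{m\ge0}h_{v,i,m}(z-a_i)^m$ be its Taylor series. The coefficients $g$ are defined by the feedback equations
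\begin{equation}\label{feedback}
g_{v,i,m}=r^m h_{\pi(v,i),m},\qquad m\ge1 .
\end{equation}

We first check that these equations can be solved. Let $\gamma_v=\sum_{i,m}|g_{v,i,m}|$. The Chebyshev recursion gives $|T_m(z)|\le27^m$ for $|z|\le13$, so $|p_v(z)|\le2\cdot27^q|p_v|$ there. Cauchy's estimate on the disc $|z-a_i|\le1$ then gives
\begin{equation}\label{cauchy}
|h_{v,i,m}|\le2\cdot27^q|p_v|+\gamma_v .
\end{equation}
Hence the right side of (\ref{feedback}), summed in absolute value over $i$ and $m$, is at most
\[
2r\sum_{u\sim v}\big(2\cdot27^q|p_u|+\gamma_u\big),
\]
where $u$ runs over the three neighbors of $v$. The same estimate with $p=0$ shows that this affine map of $g$ is a contraction with ratio $6r$, in both norms $\|\gamma\|$ and $\|\gamma\|_1$. So (\ref{feedback}) has a unique summable solution, which is real and linear in $p$. Since $12r\,27^q/(1-6r)\le2^{-q}$, it satisfies
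\begin{equation}\label{small}
\|\gamma\|\le2^{-q}P_2,\qquad \|\gamma\|_1\le2^{-q}P_1 .
\end{equation}
By (\ref{feedback}) and (\ref{cauchy}), the $i$th series in (\ref{F}) converges for $|z-a_i|>r^2$.

\medskip
\noindent{\bf The checks.}
We impose two sets of real linear equations on $p$. The first consists of the $3L$ equations
\begin{equation}\label{match}
h_{v,i,0}=h_{\pi(v,i),0}.
\end{equation}

For the second, we use the theorem of Kashin, Garnaev and Gluskin [27, 28]. It states that for $1\le m<D$ there is a real $m\times D$ matrix whose null vectors all satisfy
\[
|x|\le C\sqrt{\frac{1+\ln(D/m)}m}\ \sum_i|x_i| .
\]
A Gaussian random matrix has this property with high probability. We apply such a matrix, with $m=L$ and $D=(q+1)M$, to the coefficients of all the $p_v$. The absolute values of the coefficients of $p_v$ sum to at most $\sqrt{q+1}\,|p_v|$. Hence these $L$ checks imply
\begin{equation}\label{kashin}
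P_2\le C\sqrt{q\ln q}\;P_1 .
\end{equation}

For $1\le d\le q$, let ${\cal A}_d$ be the real vector space of all $F=(F_v)$ obtained from polynomials of degree at most $d$ that satisfy both sets of checks. There are $4L=2M$ checks, and $F$ determines $p$. Thus
\begin{equation}\label{dim}
\dim{\cal A}_d\ge(d-1)M .
\end{equation}

\noindent{\bf The surface.}
By (\ref{feedback}), for $r<|\omega|<1/r$,
\[
F_v(a_i+r\omega)=h_{v,i,0}+\sum_{m\ge1}\big(g_{\pi(v,i),m}\,\omega^m+g_{v,i,m}\,\omega^{-m}\big).
\]
If $\pi(v,i)=(v',i')$, then (\ref{match}) gives
\begin{equation}\label{sew}
F_v(a_i+r\omega)=F_{v'}(a_{i'}+r/\omega).
\end{equation}
Take one Riemann sphere for each block and remove the three discs $|z-a_i|<r$. Sew paired boundary circles by the rule $(z-a_i)(z'-a_{i'})=r^2$. This rule is holomorphic near the circle and exchanges its inside and outside. The result is therefore a compact connected Riemann surface.

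Let ${\cal L}_d$ be the space of meromorphic functions on this surface whose only poles are at the $M$ points at infinity, with order at most $d$. By (\ref{sew}), ${\cal A}_d\subset{\cal L}_d$. The product of a function in ${\cal L}_d$ and one in ${\cal L}_{d'}$ lies in ${\cal L}_{d+d'}$. A nonconstant meromorphic function takes every value as often as it has poles. Hence
\begin{equation}\label{valence}
\mbox{a nonconstant $F\in{\cal L}_d$ takes each value at most $dM$ times.}
\end{equation}

\noindent{\bf The nodes.}
In every block we mark the $n$ points $z_i=\cos((2i-1)\pi/2n)$, $1\le i\le n$. These $nM$ points are the {\em nodes}. Two nodes in one block are at distance at least $2\sin(\pi/n)\sin(\pi/2n)\ge4/n^2$. The norms $\|F\|$ and $\|F\|_1$ refer to the vector of values of $F$ at all the nodes.

The Chebyshev basis is orthonormal on $z_1,\dots,z_n$, so $p_v$ has mean power $|p_v|^2$ there. Also, $|p_v(z_i)|\le\sqrt{2q+1}\,|p_v|$. It follows that the mean of $|p_v(z_i)|$ is at least $|p_v|/\sqrt{2q+1}$. Since $|F_v-p_v|\le\gamma_v$ at the nodes, (\ref{small}) gives
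\begin{equation}\label{norms}
\tfrac12P_2\le\|F\|\le2P_2,\qquad \|F\|_1\ge\big((2q+1)^{-1/2}-2^{-q}\big)P_1 .
\end{equation}
Together with (\ref{kashin}), this yields $\|F\|\le Cq\sqrt{\ln q}\,\|F\|_1$. For large $q_0$ we obtain
\begin{equation}\label{spread}
\|F\|_1\ge\kappa\|F\|,\qquad F\in{\cal A}_d .
\end{equation}

\noindent{\bf Counting approximate zeros.}
We now prove a version of (\ref{valence}) that tolerates noise. Let $F\in{\cal L}_d$ with $d\le q$, and let $\theta>0$. Suppose that $|F|\le\theta$ at more than $(d+1)M$ nodes. We want to show that $|F|\le A\theta$ at all but at most $M$ nodes. This is clear for a constant, so let $F$ be nonconstant. Define
\[
w=\min\Big\{1,\ \max\Big\{0,\ \frac1\tau\ln\frac{|F|}\theta\Big\}\Big\}.
\]
This function is locally Lipschitz. It equals $0$ where $|F|\le\theta$ and $1$ where $|F|\ge A\theta$. In between, $|\nabla w|=|F'|/(\tau|F|)$.

Let $E_v$ be the area integral of $|\nabla w|^2$ over block $v$, i.e., over the plane with the three discs of radius $r$ removed. We change variables by $\zeta=F(z)$, whose Jacobian is $|F'|^2$. By (\ref{valence}),
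\begin{equation}\label{energy}
\sum_vE_v\le\frac{dM}{\tau^2}\iint_{\theta<|\zeta|<A\theta}\frac{1}{|\zeta|^2}=\frac{2\pi dM}\tau .
\end{equation}

Next we use the interleaver to show that $w$ is close to one constant on most blocks. Let
\[
\Omega=\{z:\ |z|<14,\ |z-a_i|>1/2\mbox{ for }i=1,2,3\},
\]
and let $\mu_v$ be the mean of $w$ over $\Omega$ in block $v$. The domain $\Omega$ is fixed, smooth, bounded and connected. The Poincar\'e inequality therefore gives, in block $v$,
\begin{equation}\label{poincare}
\iint_\Omega(w-\mu_v)^2\le CE_v .
\end{equation}

Let $\psi_{v,i}(\rho)$ be the mean of $w$ on the circle $|z-a_i|=\rho$ in block $v$. Integrating the radial derivative and applying the Cauchy--Schwarz inequality, we get
\[
\big(\psi_{v,i}(\rho)-\psi_{v,i}(r)\big)^2\le\frac{\ln(1/r)}{2\pi}E_v\le CqE_v,\qquad r\le\rho\le1 .
\]
The mean of $w$ on the annulus $1/2<|z-a_i|<1$ is an average of the numbers $\psi_{v,i}(\rho)$. By (\ref{poincare}), it is within $C\sqrt{E_v}$ of $\mu_v$. Hence $(\psi_{v,i}(r)-\mu_v)^2\le CqE_v$.

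The sewing preserves arc length on the circles of radius $r$, so paired ports have the same value of $\psi(r)$. Thus $(\mu_u-\mu_v)^2\le Cq(E_u+E_v)$ for every edge $uv$, and (\ref{gap}) gives
\[
\sum_v(\mu_v-\bar\mu)^2\le Cq\sum_vE_v .
\]
Put $J_v=E_v+\iint_\Omega(w-\bar\mu)^2$, with the integral taken in block $v$. By (\ref{energy}) and (\ref{poincare}),
\begin{equation}\label{J}
\sum_vJ_v\le\frac{Cq^2M}\tau .
\end{equation}

Finally, we pass from integrals to nodes. A Lipschitz $2\pi$-periodic function $\varphi$ satisfies $\max\varphi^2\le C\int_0^{2\pi}(\varphi^2+\varphi'^2)$. Apply this to $w-\bar\mu$ on the circle of radius $\rho$ about a node of block $v$. Multiply by $\rho$ and integrate over $n^{-2}<\rho<2n^{-2}$. It follows that, on at least one of these circles,
\[
\max\,(w-\bar\mu)^2\le C_1n^4J_v ,
\]
where $C_1$ is an absolute constant. Call block $v$ {\em good} if $C_1n^4J_v<1/4$. By (\ref{J}), the number of nodes in the other blocks is at most
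\[
\frac{Cn^5q^2M}{\tau}=\frac{CM}{q^4}\le M .
\]
Every node of a good block is the center of a circle on which $|w-\bar\mu|<1/2$. The discs bounded by these circles are disjoint, and $F$ is holomorphic on them. There are two cases.

\medskip
\noindent{\bf Case I:} $\bar\mu\ge1/2$.

Here $w>0$, i.e., $|F|>\theta$, on all the circles. If $|F|\le\theta$ at a center, then the disc contains a zero of $F$, by the minimum modulus principle. By (\ref{valence}), this happens for at most $dM$ discs. So $|F|\le\theta$ at no more than $dM+M$ nodes, contrary to our assumption.

\medskip
\noindent{\bf Case II:} $\bar\mu<1/2$.

Here $w<1$, i.e., $|F|<A\theta$, on all the circles. By the maximum modulus principle, the same bound holds at every node of every good block.

\medskip
We have established the following result.

\begin{TT}
Let the interleaver be expanding, $F\in{\cal L}_d$, $d\le q$ and $\theta>0$. If $|F|\le\theta$ at more than $(d+1)M$ nodes, then $|F|\le A\theta$ at all but at most $M$ nodes. The constant $A$, given in (\ref{par}), does not depend on $M$.
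\end{TT}

The random checks take care of the exceptional nodes. Let $F\in{\cal A}_d$ with $\|F\|=1$, and let $\lambda$ be the fraction of nodes where $|F|>\kappa/2$. By (\ref{spread}), $\kappa\le\kappa/2+\sqrt\lambda$. So there are at least $\kappa^2nM/4>M$ such nodes. Since $Ab=\kappa/2$, the conclusion of Theorem 1 fails for $\theta=b$, and so must its hypothesis.

\begin{CC}
Let the interleaver be expanding and $1\le d\le q$. A nonzero $F\in{\cal A}_d$ satisfies $|F|\le b\|F\|$ at no more than $(d+1)M$ nodes.
\end{CC}

Some expansion is necessary for this conclusion. The definition of ${\cal A}_d$ and the estimates (\ref{small}) and (\ref{norms}) apply to any interleaver. Suppose that a set $V$ of blocks, with $(d+1)|V|>3M$, is joined to the other blocks by $\chi\ge1$ edges. Let $m_0=\lfloor M/\chi\rfloor$.

Take $p_u=0$ for $u\notin V$. Besides the $2M$ checks, require $g_{u,i,m}=0$ for $m\le m_0$ at the $\chi$ outside ports that face $V$. These are at most $3M$ equations in $(d+1)|V|$ unknowns, so they have a nonzero solution. For $u\notin V$, (\ref{feedback}) and (\ref{cauchy}) give
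\[
\gamma_u\le2r\sum_{v\sim u,\ v\notin V}\gamma_v+2r^{m_0+1}\sum_{v\sim u,\ v\in V}\big(2\cdot27^q|p_v|+\gamma_v\big).
\]
Let $1_{V^c}$ be the indicator of the blocks outside $V$. Taking norms, we find
\[
\|F1_{V^c}\|\le\|\gamma1_{V^c}\|\le r^{m_0}\,\frac{6r(2\cdot27^q+1)}{1-6r}\,P_2\le r^{m_0}\|F\| .
\]
This gives the next theorem.

\begin{TT}
For any interleaver and $1\le d\le q$, suppose that a set $V$ of more than $3M/(d+1)$ blocks is joined to the rest by $\chi\ge1$ edges. Then some nonzero $F\in{\cal A}_d$ has $\|F1_{V^c}\|\le r^{\lfloor M/\chi\rfloor}\|F\|$.
\end{TT}

In particular, let $d\ge6$ and suppose that $o(M)$ edges separate the blocks into two halves. Then the conclusion of Corollary 1 fails for large $M$, whichever fixed positive number replaces $b$.

\section{Decoding and the Decoded Noise Mean Power}

Let $1\le K\le(1-\varepsilon)N$ and $k=\lceil K/M\rceil+1$. By (\ref{sizes}),
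\[
(k-1)M\ge K,\qquad kM<K+2M<N\le qM .
\]
By (\ref{dim}), we may choose a $K$-dimensional subspace ${\cal C}\subset{\cal A}_k$. Choose also any $N$ nodes, to be called the transmitted nodes. The codewords are the values of the functions in ${\cal C}$ at these nodes. By (\ref{valence}), distinct functions give distinct codewords. We can therefore take a real generator matrix $G$ that satisfies (\ref{code}).

Since $G$ is real, the real and imaginary parts of (\ref{channel}) can be decoded separately. Each has at most $t$ errors, and their mean powers add. So we may assume that all signals are real. Let $F\in{\cal C}$ be the function that was sent, and assume
\begin{equation}\label{radius}
2t+s\le N-K-\varepsilon N .
\end{equation}

Let $U=N-s$ be the number of unerased positions. We call an unerased position {\em clean} if $e$ vanishes there. There are at least $U-t$ clean positions. By (\ref{sizes}) and (\ref{radius}), $U-2t\ge(k+10)M$.

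Let $j$ be the least integer with
\begin{equation}\label{j}
(2j+k-2)M>U .
\end{equation}
Then $j\ge1$, and minimality gives $2(j+k)M\le U+(k+4)M\le2U-2t-6M$. That is,
\begin{equation}\label{clean}
(j+k+3)M\le U-t .
\end{equation}
In particular, $j+k+3\le q$.

The decoder has three steps. It needs to know neither $t$ nor the noise power.

\medskip
\noindent{\bf Step 1.} Find $\Lambda\in{\cal A}_j$ and $Q\in{\cal A}_{j+k}$, with $\|\Lambda\|=1$, such that
\begin{equation}\label{key}
Q=\tilde Y\Lambda\quad\mbox{at all unerased positions.}
\end{equation}

\noindent{\bf Step 2.} At each of the $nM$ nodes, put $Z=Q/\Lambda$ if $|\Lambda|>b$, and $Z=0$ otherwise.

\medskip
\noindent{\bf Step 3.} Let $\Pi$ be the least squares projection of $\mathbb R^{nM}$ onto ${\cal C}$. Put
\[
\Gamma=1-\frac{\kappa^2}{16},\qquad D_l=\frac{2q}{b^2}\|\tilde Y\|^2\,\Gamma^l .
\]
Starting from $\hat F_0=0$, iterate
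\begin{equation}\label{iter}
\hat F_{l+1}=\hat F_l+\frac\kappa4\sqrt{D_l}\ \Pi\,{\rm sgn}(Z-\hat F_l).
\end{equation}
The output $\hat X_l$ is the message whose codeword is given by $\hat F_l$.

\medskip
We first see that Step 1 is possible. By (\ref{dim}) and (\ref{j}), the homogeneous system (\ref{key}) has more unknowns than equations, so it has a nonzero solution. If $\Lambda$ were zero, then $Q$ would have $U>(j+k)M$ zeros and would also be zero. Hence $\Lambda\ne0$, and it can be normalized.

Any solution may be used. In fact, we shall only need $Q-\tilde Y\Lambda$ to have Euclidean norm at most $\delta\sqrt N$ on the unerased positions. An exact solution has $\delta=0$. Put $\sigma=\|\eta\|+\delta$.

Next we show that $Z$ is close to $F$ at almost all nodes. Consider
\[
\Phi=Q-\Lambda F\in{\cal L}_{j+k}.
\]
At a clean position, $\Phi=\Lambda\eta+(Q-\tilde Y\Lambda)$. By the Cauchy--Schwarz inequality,
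\[
\sum_{\rm clean}|\Phi|\le\sqrt{nM}\,\sqrt N\,\|\eta\|+N\delta\le nM\sigma .
\]
So $|\Phi|>n\sigma$ at no more than $M$ clean positions. By (\ref{clean}), at least $(j+k+2)M$ nodes have $|\Phi|\le n\sigma$. Theorem 1 now gives $|\Phi|\le An\sigma$ at all but at most $M$ nodes. If $\sigma=0$, the same bound holds because $\Phi=0$ by (\ref{valence}).

By Corollary 1, $|\Lambda|>b$ at all but at most $(j+1)M$ nodes. Wherever this holds, $Z-F=\Phi/\Lambda$. Hence there is a set $S$ of at most $(j+2)M\le qM$ nodes such that
\begin{equation}\label{nu}
|Z-F|\le\nu:=\frac{An\sigma}b\quad\mbox{outside }S,\qquad \frac{|S|}{nM}\le q^{-5}\le\frac{\kappa^2}{16}.
\end{equation}
Thus Steps 1 and 2 reduce the fraction of gross errors from nearly the Singleton limit to at most $q^{-5}$, while multiplying the noise by a constant.

It remains to study the iteration. Let $\Delta_l=F-\hat F_l\in{\cal C}$ and $\beta=8\nu/\kappa$. We prove by induction that
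\begin{equation}\label{induct}
\|\Delta_l\|^2\le D_l+\beta^2 .
\end{equation}

For $l=0$, we may assume $F\neq0$. By (\ref{clean}) and Corollary 1, at least $M$ clean positions have $|F|>b\|F\|$. At these positions $F=\tilde Y-\eta$. So $\sqrt M\,b\|F\|\le\sqrt N(\|\tilde Y\|+\sigma)$, and
\[
\|F\|^2\le\frac{2q}{b^2}\big(\|\tilde Y\|^2+\sigma^2\big)\le D_0+\beta^2 .
\]

For the induction step, let $\xi={\rm sgn}(Z-\hat F_l)={\rm sgn}(\Delta_l+Z-F)$. At a node outside $S$, we have $\Delta_l\xi\ge|\Delta_l|-2\nu$. At a node in $S$, we have $\Delta_l\xi\ge-|\Delta_l|$. Let $\langle\cdot,\cdot\rangle$ denote the mean of the product over all nodes. By (\ref{nu}), $\|\Delta_l1_S\|_1\le(\kappa/4)\|\Delta_l\|$. Therefore, by (\ref{spread}),
\[
\langle\Delta_l,\Pi\xi\rangle=\langle\Delta_l,\xi\rangle\ge\|\Delta_l\|_1-2\|\Delta_l1_S\|_1-2\nu\ge\frac\kappa2\Big(\|\Delta_l\|-\frac\beta2\Big).
\]
Since $\|\Pi\xi\|\le1$, expanding the square in (\ref{iter}) gives $\|\Delta_{l+1}\|^2\le f(\|\Delta_l\|)$, where
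\[
f(x)=x^2-\frac{\kappa^2}4\sqrt{D_l}\,\Big(x-\frac\beta2\Big)+\frac{\kappa^2}{16}D_l .
\]
The function $f$ is convex, so it is enough to bound it at $0$ and at $x_*=(D_l+\beta^2)^{1/2}$. Since $x_*-\beta/2\ge x_*/2\ge\sqrt{D_l}/2$,
\[
f(x_*)\le D_l+\beta^2-\frac{\kappa^2}8D_l+\frac{\kappa^2}{16}D_l=D_{l+1}+\beta^2 .
\]
Also, $f(0)\le(2D_l+\beta^2)/16\le D_{l+1}+\beta^2$. This proves (\ref{induct}).

By (\ref{code}), $\|\hat X_l-X\|^2$ is the mean power of $\Delta_l$ on the transmitted nodes. It is at most $(nM/N)\|\Delta_l\|^2\le n\|\Delta_l\|^2$. From (\ref{par}),
\[
nD_l=8q^{11}A^2\,\Gamma^l\|\tilde Y\|^2,\qquad n\beta^2=256q^{26}A^4\sigma^2 .
\]
Both $8q^{11}A^2$ and $256q^{26}A^4$ are less than $A^5$.

To count operations, we store in advance bases of ${\cal C}$ and of the spaces ${\cal A}_d$, evaluated at the nodes. These do not depend on the received signal. The system (\ref{key}) has at most $(2j+k+2)M\le U+6M\le2N$ unknowns, so Step 1 takes $O(N^3)$ operations. Evaluating $\Lambda$ and $Q$, and each application of $\Pi$, take $O(nMN)=O(q^5N^2)$ operations. Taking $\delta=0$, we arrive at the main result.

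\begin{TT}
Let $0<\varepsilon<1$, $q=\max(q_0,\lceil24/\varepsilon\rceil)$, $N\ge2q$ and $1\le K\le(1-\varepsilon)N$. There is a real $N\times K$ matrix $G$, with $G^TG=(N/K)I_K$, that has the following property. For all complex $X$ and $\eta$, and all patterns of $t$ errors and $s$ erasures with
\[
2t+s\le N-K-\varepsilon N,
\]
the decoded noise mean power after $l$ iterations satisfies
\begin{equation}\label{main}
\|\hat X_l-X\|^2\le B\big(\|\eta\|^2+\Gamma^l\|\tilde Y\|^2\big),\qquad B=\exp(5q^{36}),\quad\Gamma=1-\frac1{16q^4}.
\end{equation}
With the bases stored, the decoder uses $O(N^3+(l+1)q^5N^2)$ operations on real numbers.
\end{TT}

The constants $B$ and $\Gamma$ depend on $\varepsilon$ only. The size of the gross errors affects only the number of iterations, and only logarithmically: the second term in (\ref{main}) is at most the first once $l\ge16q^4\ln(\|\tilde Y\|^2/\|\eta\|^2)$. The proof also shows that Step 1 needs a small residual rather than an accurate null vector, since a residual $\delta$ acts as added noise.

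The theorem has a dual form for sparse recovery. Let $\varepsilon N\le m<N$ and $K=N-m$. Let $H$ be a real $m\times N$ matrix with orthonormal rows and $HG=0$. Suppose that $y=Hx+\zeta$ is observed, and let $x_t$ consist of the $t$ largest entries of $x$.

Define $X$ by $GX=H^THx-x$, and put $\tilde Y=H^Ty$. Then
\[
\tilde Y=GX+x_t+(x-x_t+H^T\zeta),
\]
which is (\ref{channel}) with $e=x_t$ and no erasures. The estimate $\hat x_l=\tilde Y-G\hat X_l$ has error $G(X-\hat X_l)+H^T\zeta$. So (\ref{main}) gives the following consequence.

\begin{CC}
Let $\varepsilon$, $N$, $B$ and $\Gamma$ be as in Theorem 3, and let $2t+\varepsilon N\le m<N$. There is a real $m\times N$ matrix $H$ with orthonormal rows such that, for all $x\in\mathbb C^N$ and $\zeta\in\mathbb C^m$, the estimate computed from $y=Hx+\zeta$ satisfies
\[
|\hat x_l-x|\le2\sqrt B\,\big(|x-x_t|+|\zeta|+\Gamma^{l/2}|y|\big).
\]
The operation count is that of Theorem 3.
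\end{CC}

Even without noise and with unlimited computation, $2t$ measurements are necessary. Thus, when $t$ is a fixed fraction of $N$, asking for both stability and polynomial time increases the number of measurements by an arbitrarily small proportion.

\section{Examples}

We evaluate the bounds at the two rates considered in [2], with $\varepsilon=0.02$, no erasures and large $N$. These numbers come from the formulas above; no simulations were run.

At rate $1/2$, the Singleton bound allows $0.25N$ errors, and Theorem 3 corrects $0.24N$ with a noise gain independent of $N$. With this many errors, the Reed--Solomon code has noise gain at least $e^{0.07N}$, by (\ref{rs}). Decoding by $\ell_1$ minimization cannot correct all patterns of $0.17N$ errors for any real code [13, 14]. For a random code, the bound in [10] guarantees about $0.045N$.

At rate $3/5$, the Singleton bound allows $0.2N$ errors, and Theorem 3 corrects $0.19N$. Decoding by $\ell_1$ minimization cannot correct all patterns of $0.14N$ errors for any real code.

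\section{Conclusion}

We have shown that, for every fixed $\varepsilon>0$, there are linear codes over the complex field that can be decoded in polynomial time to within $\varepsilon N$ of the Singleton bound, for all error patterns, with a noise gain independent of the length. The interleaver enters the proof only through the expansion condition (\ref{gap}), which can be checked by computing one eigenvalue. No independence of the decoded noise is assumed. Theorem 2 shows that the stable zero count breaks down when the interleaver has a sparse balanced cut.

Several questions remain. We made no attempt to optimize the noise gain, and we do not know its best dependence on $\varepsilon$. The $L$ checks in (\ref{kashin}) are chosen at random. Finally, Step 1 solves a global linear system, and it would be interesting to replace it by an exchange of messages between the two banks, as in a turbo decoder.

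\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

[1] C. Berrou, A. Glavieux, and P. Thitimajshima, ``Near Shannon limit error-correcting coding and decoding: turbo codes,'' {\em Proc. ICC}, 1993.

[2] X.-G. Xia, ``Understanding turbo codes: a signal processing study,'' arXiv:2308.13148, 2023 (written in 1997).

[3] K. Xie and J. Li, ``Linear analog codes: the good and the bad,'' arXiv:1105.1520, 2011.

[4] J. K. Wolf, ``Redundancy, the discrete Fourier transform, and impulse noise cancellation,'' {\em IEEE Trans. Commun.}, vol. 31, 1983.

[5] T. G. Marshall, ``Coding of real-number sequences for error correction: a digital signal processing problem,'' {\em IEEE J. Select. Areas Commun.}, vol. 2, 1984.

[6] A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' {\em Proc. STOC}, 2015.

[7] M. Fickus and D. G. Mixon, ``Numerically erasure-robust frames,'' arXiv:1202.4525, 2012.

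[8] Y. Wang, ``Random matrices and erasure robust frames,'' {\em J. Fourier Anal. Appl.}, vol. 24, 2018.

[9] E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' {\em IEEE Trans. Inform. Theory}, vol. 51, 2005.

[10] D. L. Donoho, ``High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension,'' {\em Discrete Comput. Geom.}, vol. 35, 2006.

[11] V. Guruswami, J. R. Lee, and A. Wigderson, ``Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals,'' {\em Proc. RANDOM}, 2008.

[12] A. Zanko, A. Leshem, and E. Zehavi, ``Turbo analog error correcting codes decodable by linear programming,'' arXiv:0912.4289, 2009.

[13] P. McMullen and G. C. Shephard, ``Diagrams for centrally symmetric polytopes,'' {\em Mathematika}, vol. 15, 1968.

[14] D. L. Donoho, ``Neighborly polytopes and sparse solution of underdetermined linear equations,'' technical report, Stanford University, 2005.

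[15] F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' {\em Phys. Rev. X}, vol. 2, 2012.

[16] D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' {\em IEEE Trans. Inform. Theory}, vol. 59, 2013.

[17] V. Guruswami and P. Indyk, ``Linear-time encodable/decodable codes with near-optimal rate,'' {\em IEEE Trans. Inform. Theory}, vol. 51, 2005.

[18] V. D. Goppa, ``Codes on algebraic curves,'' {\em Soviet Math. Dokl.}, vol. 24, 1981.

[19] L. R. Welch and E. R. Berlekamp, ``Error correction for algebraic block codes,'' U.S. Patent 4,633,470, 1986.

[20] A. N. Skorobogatov and S. G. Vl\u{a}du\c{t}, ``On the decoding of algebraic-geometric codes,'' {\em IEEE Trans. Inform. Theory}, vol. 36, 1990.

[21] P. Buser, ``Cubic graphs and the first eigenvalue of a Riemann surface,'' {\em Math. Z.}, vol. 162, 1978.

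[22] P. C. Yang and S.-T. Yau, ``Eigenvalues of the Laplacian of compact Riemann surfaces and minimal submanifolds,'' {\em Ann. Scuola Norm. Sup. Pisa}, vol. 7, 1980.

[23] J. S. Ellenberg, C. Hall, and E. Kowalski, ``Expander graphs, gonality, and variation of Galois representations,'' {\em Duke Math. J.}, vol. 161, 2012.

[24] A. Yamada, ``Precise variational formulas for abelian differentials,'' {\em Kodai Math. J.}, vol. 3, 1980.

[25] J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' {\em Math. Programming}, vol. 13, 1977.

[26] A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families IV: bipartite Ramanujan graphs of all sizes,'' {\em SIAM J. Comput.}, vol. 47, 2018.

[27] B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' {\em Math. USSR Izv.}, vol. 11, 1977.

[28] A. Yu. Garnaev and E. D. Gluskin, ``On widths of the Euclidean ball,'' {\em Soviet Math. Dokl.}, vol. 30, 1984.

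\end{document}
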